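# APPROXIMATE CONSERVATION LAWS IN CLIFFORD–PAULI CIRCUITS: FORGETTING TIMES POLYNOMIAL IN DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A list of exact conservation laws does not say how long a model remembers its initialization, because a quantity outside the list may still drift exponentially slowly. We bound this memory for $n$-qubit circuits made of fixed Clifford gates and $p$ Pauli rotations with separate angles. This class contains the Basic Entangler and Strongly Entangling architectures at every depth. Its frozen gates and fusible rotations give linear laws. For one Pauli readout, we prove that stochastic gradient descent on Haar-random inputs with random labels forgets everything else. From every initialization, after $\eta^{-2}\,\mathrm{poly}(p,2^n,\log(1/\varepsilon))$ steps of size $\eta\le1/4$, the parameters are $\varepsilon$-close in Wasserstein distance to the uniform distribution on a level set of the linear laws. For gradient flow, we assume Pauli readouts that together detect the whole dynamical Lie algebra. We then prove that every approximate conservation law is close to a function of the linear laws, and that a suitable data stream steers the parameters to within $\varepsilon$ of any point of the level set. These two bounds are $\mathrm{poly}(p,\log(1/\varepsilon))$, with no dependence on $n$.

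## 1 INTRODUCTION

Conservation laws matter because they carry information from the initialization to the trained model. An exact law is not needed for this. A quantity that takes exponentially many steps to change constrains a feasible training run just as strongly. To know what a model remembers, one must therefore bound the lifetime of every quantity that is not exactly conserved.

**Conservation Laws.** Marcotte et al. (2023) count the exact laws of gradient flow through the Lie closure of the gradient fields. Anonymous (2026) applies this method to parameterized quantum circuits (PQCs) and obtains complete lists for commuting circuits and for several two-layer families. All laws in those lists are linear. That work also finds a rank gap: some directions that no gradient can move are reached through Lie brackets. It does not determine how fast such directions move.

**Challenges for Deep Circuits.** On $n$ qubits, the gradients at a point span fewer than $4^n$ directions. When $p\gg4^n$, almost every direction lies outside this span, and the brackets needed to reach all of them grow in length with $p$. A bracket of length $j$ turns motions of size $\delta$ into a displacement of order $\delta^j$, so a rank condition gives no useful time bound. Induction on the gates is also delicate, since losing a constant factor per gate gives an exponential bound.

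**Contribution.** We consider all circuits built from fixed Clifford gates and Pauli rotations with separate angles.

(i) For one Pauli readout, stochastic gradient descent (SGD) on Haar-random inputs and random labels mixes on each level set of the linear laws, from every initialization. The number of steps is polynomial in $p$ and $2^n$ (Theorem 4.2). Hence a Lipschitz quantity that SGD approximately conserves on all data is close to a function of the linear laws (Corollary 4.3).

(ii) For gradient flow with a *complete* family of Pauli readouts, such as all single-qubit $X$ and $Z$ operators, we prove a stability inequality for conservation laws and a bound on steering time. Both are polynomial in $p$ and in the logarithm of the accuracy, independently of $n$ (Theorem 4.4).

(iii) The proofs use no Lie brackets. They show that the gates nearer the readout form a memory too small to predict the motion of the next gate (Proposition 3.2).

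We do not prove (ii) for a single readout, and we make no attempt to optimize the exponents.

**Notation.** Let $d=2^n$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Matrices carry the normalized inner product $\langle A,B\rangle=\mathrm{tr}(A^\dagger B)/d$, with norm $\|\cdot\|$, and $\mathrm{Ad}(V)K=VKV^\dagger$. Integrals and the norm $\|\cdot\|_2$ on a torus use the uniform probability measure. Lipschitz constants refer to the $\ell^1$ distance on $\mathbb T^p$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Organization.** Section 2 defines the circuits and the training rules. Section 3 proves mixing for a general class of triangular chains, and Section 4 applies it to SGD and gradient flow. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 PRELIMINARIES

### 2.1 Circuits and Their Linear Laws

Moving all Clifford gates into the readout gives
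$$V(\theta)=R_1\cdots R_p,\qquad R_a=e^{-i\theta_aP_a/2},\qquad \Phi(\theta)=V^\dagger MV,\qquad F_\rho(\theta)=\mathrm{tr}(\rho\,\Phi(\theta)).$$
Here $P_a$ and $M$ are nonidentity Hermitian Pauli strings. Gate $1$ is the one nearest the readout. Define
$$K_a=\mathrm{Ad}(R_1\cdots R_{a-1})P_a,\qquad K_v=\sum_av_aK_a,\qquad \xi(K)=\tfrac i2[K,M].$$
Then $\mathrm d\Phi_\theta(v)=V^\dagger\xi(K_v)V$, and $\|\xi(K)\|\le\|K\|$.

Let $\prec$ be the partial order generated by the pairs $a<b$ for which $P_a$ and $P_b$ anticommute. Every ordering of the gates that extends $\prec$ gives the same $V$ and the same $K_a$. In particular, $K_a$ depends only on the angles of the gates $b\prec a$. An *antichain* $A$ is a nonempty set of pairwise incomparable gates. Its strings commute. We write $I(A)=\{b:b\prec a\text{ for some }a\in A\}$.

**Reduction.** Apply the following operations until neither is possible.

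1. Delete a *frozen* gate, meaning one whose angle does not affect $\Phi$.
2. If two incomparable gates have equal strings up to sign, make them adjacent and fuse them.

The result has $m\le p$ gates, and we assume $m\ge1$. Its $a$-th angle is $e_a\cdot\theta$, where $e_1,\dots,e_m\in\{0,\pm1\}^p$ have disjoint supports. Every gradient lies in the span of the $e_a$, so $v\cdot\theta$ is conserved whenever $v$ is orthogonal to all of them. These are the *linear laws*. In the two-layer Strongly Entangling example of Anonymous (2026), they come from four frozen gates and one fusion.

Training stays on the *leaf*
$$\mathcal L(\theta)=\Big\{\theta+\sum_ax_ae_a:\ x\in\mathbb T^m\Big\}\subseteq\mathbb T^p .$$
Let $\Pi h(\theta)$ be the average of $h$ over $\mathcal L(\theta)$. It is a function of the linear laws.

Put $w_a=|e_a|_1$, so that $\sum_aw_a\le p$. After a shift of origin on the leaf, the $a$-th reduced angle is $w_ax_a$, and the $\ell^1$ distance is induced by the norm $\sum_aw_a|x_a|$. From now on, $V$, $P_a$, $K_a(x)$ and $\prec$ refer to the reduced circuit. The strings on an antichain are then distinct, so
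$$\|K_v(x)\|=|v|_2\quad\text{for }v\text{ supported on an antichain}.\tag{1}$$

### 2.2 Training on Random Labels

A data-independent law must survive every data stream. We test it on independent Haar-random pure states $\rho_t$ with independent uniform labels $y_t\in\{\pm1\}$, using exact gradients of the squared loss:
$$\theta_{t+1}=\theta_t-\eta\,\big(F_{\rho_t}(\theta_t)-y_t\big)\nabla F_{\rho_t}(\theta_t).\tag{2}$$
No noise is added to the parameters. Every update lies in the span of the gradients at the current point.

## 3 FORGETTING IN TRIANGULAR TRAINING CHAINS

In this section we work on one leaf and isolate the properties of training that cause mixing.

### 3.1 Admissible Chains

Let $\lambda_0,\lambda_1,\dots$ be independent copies of a random real-linear functional $\lambda$ on Hermitian matrices. Consider the chain
$$x_{t+1,a}=x_{t,a}+\lambda_t\big(K_a(x_t)\big),\qquad a=1,\dots,m.\tag{3}$$
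We let $x_t$ take values in $\mathbb R^m$ and reduce it modulo $2\pi$ when needed. Write $\mathcal P$ for the transition operator. The increment of coordinate $a$ depends only on coordinates $b\prec a$. Each step is therefore a triangular map, and it preserves the uniform measure on $\mathbb T^m$.

**Definition 3.1.** *Let $0<s\le1$ and $\kappa\ge2$, and put $\nu(K)^2=s^{-2}\mathbb E\lambda(K)^2$. The chain is $(s,\kappa)$-admissible if the following hold.*

*(A1) $\mathbb Ee^{\lambda(K)}\le e^{s^2\|K\|^2/2}$ whenever $s\|K\|\le1$.*

*(A2) $\int\nu(K_v(x))^{-1/4}dx\le\kappa$ for every $v$ supported on an antichain with $|v|_\infty=1$.*

*(A3) For every minimal gate $j$, some Pauli string $P_o$ anticommutes with $P_j$ and is such that $\lambda\circ\mathrm{Ad}(e^{-i\varphi P_o/2})$ has the law of $\lambda$ for all $\varphi$.*

Condition (A2) tests one fixed direction at a time. It places no lower bound on the rank of the noise, which is at most $d^2$ however large $m$ is. The natural duration of $N$ steps is $T=s^2N$.

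### 3.2 Limited Memory and Mixing

The central statement is that the final positions of the gates in $I(A)$ do not determine a phase carried by $A$.

**Proposition 3.2** (Two replicas)**.** *Let the chain be $(s,\kappa)$-admissible. Let the support of $k\in\mathbb Z^m$ be an antichain $A$ with $I=I(A)\ne\varnothing$, and let $\beta,\varsigma\in(0,1/3)$. If $T\ge(p\kappa\beta^{-1}\log(1/\varsigma))^{C}$, there is a coupling of two copies $x_t,x_t'$ of the chain, with the same uniform starting point, such that:*

*(i) $|x_{N,I}-x'_{N,I}|_2\le\varsigma$ almost surely;*

*(ii) $\mathbb E\big[|e^{ik\cdot x_N}-e^{ik\cdot x_N'}|^2\,\big|\,x_0\big]\ge(\beta/(p\kappa))^{C}$ for all $x_0$ outside a set of measure $6\beta$.*

The proof is in Appendix B.2.2. We select a *seed* gate two levels below $A$. A summary of the noise with entropy $O(p\log(pT/\varsigma))$ determines the endpoint on $I$, to accuracy $\varsigma$, for all initial seed angles at once. In contrast, the displacement of $A$, viewed as a function of the seed angle, spreads over a number of nearly orthogonal directions that grows as a power of $T$. For polynomially large $T$, the summary cannot predict it.

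Let $\mathcal N_\sigma$ denote convolution with a centered Gaussian of covariance $\sigma^2\mathrm{Id}$. It is used only in the analysis.

**Theorem 3.3** (Contraction)**.** *There is an absolute constant $C_1$ with the following property. For every $(s,\kappa)$-admissible chain and $\sigma\in(0,1/3)$, if $T\ge(p\kappa\log(1/\sigma))^{C_1}$, then*
$$\|\mathcal P^N\mathcal N_\sigma f\|_2\le(1-\gamma)\|f\|_2,\qquad \gamma=(p\kappa)^{-C_1},$$
*for all $f$ of mean zero.*

The proof in Appendix B.2.3 is an induction that loses only a factor $1-1/(2p)$ per gate. Because $\sigma$ enters through its logarithm, the smoothing can be made exponentially small and then removed.

**Theorem 3.4** (Mixing from every point)**.** *Let the chain be $(s,\kappa)$-admissible and let $\varepsilon\in(0,1/3)$. If $t\ge s^{-2}(p\kappa\log(1/\varepsilon))^C$, then $\sup_x|\mathcal P^th(x)-\int h|\le\varepsilon$ for every $1$-Lipschitz function $h$ on the leaf.*

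The proof is in Appendix B.2.4.

## 4 APPROXIMATE CONSERVATION LAWS IN QNN ARCHITECTURES

### 4.1 SGD with One Pauli Readout

Define the *visibility constant* of the circuit by
$$\kappa=2\sup_v\int\|\xi(K_v(x))\|^{-1/4}dx,\tag{4}$$
where $v$ ranges over vectors supported on an antichain with $|v|_\infty=1$. Taking a coordinate vector shows that $\kappa\ge2$. The constant is large when some fixed direction is nearly invisible to the readout at many parameter values. Depth alone cannot make it large.

**Proposition 4.1** (Visibility at every depth)**.** *Every reduced circuit with a Pauli readout satisfies $\kappa\le C^n$.*

The proof is in Appendix B.3.1. We can now state the main result.

**Theorem 4.2** (Polynomial forgetting)**.** *Consider any circuit of fixed Clifford gates and $p$ Pauli rotations with separate angles, with one Pauli readout. Let $0<\eta\le1/4$ and $\varepsilon\in(0,1/3)$, and put*
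$$t_*=\Big\lceil\frac d{\eta^2}\big(p\kappa\log(1/\varepsilon)\big)^C\Big\rceil\le\frac1{\eta^2}\big(pd\log(1/\varepsilon)\big)^{C'},$$
*where $C,C'$ are absolute constants. For every initialization $\theta_0$, every $t\ge t_*$ and every $1$-Lipschitz $h:\mathbb T^p\to\mathbb R$, the iterates (2) satisfy*
$$|\mathbb Eh(\theta_t)-\Pi h(\theta_0)|\le\varepsilon .$$
*Equivalently, the law of $\theta_t$ is within $\varepsilon$ of the uniform distribution on $\mathcal L(\theta_0)$ in $1$-Wasserstein distance.*

The proof is in Appendix B.3.2. It also shows that the distance is at least $\pi/2-4\eta\sqrt{t/d}$, so the factor $d/\eta^2$ is necessary. The theorem includes Strongly Entangling circuits with any number of layers and any entangling ranges. It also includes singular initializations such as $\theta_0=0$.

**Corollary 4.3** (Approximate laws of SGD)**.** *In the setting of Theorem 4.2, let $h$ be $1$-Lipschitz. Suppose that $|\mathbb Eh(\theta_1)-h(\theta_0)|\le\delta$ for every $\theta_0$. Then*
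$$\sup|h-\Pi h|\le t_*\delta+\varepsilon .$$

Thus a quantity that stays a constant distance from its leaf averages must somewhere drift at a rate of at least $\eta^2/\mathrm{poly}(p,d)$ per step.

### 4.2 Gradient Flow with a Complete Readout

Now let the model have Pauli readouts $M_1,\dots,M_\ell$, with measurement maps $\Phi^{(i)}=V^\dagger M_iV$. Call the family *complete* if every Pauli string in the Lie algebra generated by the $P_a$ anticommutes with some $M_i$. Measuring $X$ and $Z$ on each qubit is complete for every circuit. For circuits of $R_Y$ and CNOT gates, measuring $Z$ on each qubit suffices, because every string in the Lie algebra contains a factor $Y$. With a complete readout no gate is frozen, so the leaves are defined by fusion alone.

A function $h$ is conserved by gradient flow on all data exactly when $\mathrm d\Phi^{(i)}_\theta(\nabla h)=0$ for all $i$ and $\theta$ (Anonymous, 2026, Theorem 3.3). We measure the violation of this equation by
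$$\mathcal E(h)=\sum_i\int\|\mathrm d\Phi^{(i)}_\theta(\nabla h(\theta))\|^2\,d\theta .$$
The norm in each integrand is at most $\max_\rho|\nabla h\cdot\nabla\mathrm{tr}(\rho\Phi^{(i)})|$, the fastest rate at which one sample with unit residual changes $h$.

**Theorem 4.4** (Stability and steering)**.** *Consider any circuit of fixed Clifford gates and $p$ Pauli rotations with separate angles, with a complete family of Pauli readouts. Let $\varepsilon\in(0,1/3)$ and $\Gamma=(p\log(1/\varepsilon))^C$.*

*(i) Every $h\in C^1(\mathbb T^p)$ satisfies*
$$\|h-\Pi h\|_2\le\Gamma\,\mathcal E(h)^{1/2}+\varepsilon\|\nabla h\|_2 .$$

*(ii) For every $\theta$ and every $\theta'\in\mathcal L(\theta)$, there are Hermitian matrices $S_i(t)$ whose trace norms satisfy $\sum_i\|S_i(t)\|_{\rm tr}^2\le1$, such that the flow*
$$\dot\theta=\sum_i\nabla_\theta\,\mathrm{tr}\big(S_i(t)\Phi^{(i)}(\theta)\big)$$
*moves $\theta$ to within $\varepsilon$ of $\theta'$ in time at most $\Gamma$.*

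The proof is in Appendix B.3.3. In (i), $\varepsilon$ can be exponentially small at polynomial cost, so the inequality is informative even for functions with exponentially large gradients. In (ii), each $S_i(t)$ is a difference of multiples of two states. The flow is therefore gradient flow on a time-varying batch with bounded residuals.

## 5 CONCLUSION

For Clifford–Pauli circuits with separate angles, we have bounded the lifetime of quantities other than the linear laws by a polynomial in the depth. The bound holds for SGD with any Pauli readout and, independently of the number of qubits, for gradient flow with a complete readout. In both settings, the directions in the rank gap can be moved in polynomial time.

Three questions remain open here. The first is Theorem 4.4 for a single readout. Our argument needs martingale increments, and it does not produce these from gradient flow in that case. The second is whether the bounds extend to non-Clifford fixed gates or shared angles. The third concerns informative labels, which can create memory through the loss landscape. Our results address only laws that are meant to hold for all data.

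# Appendix

## A Related Work

**Exact laws.** The closest work is Anonymous (2026), whose model and conservation equation we use. Nguyen and Montúfar (2026) interpret the rank gap as the difference between the numbers of symmetries and of laws. Yi and You (2026) determine which laws of classical networks survive finite gradient steps. These classifications do not give mixing times.

**Forgetting under SGD.** Das et al. (2026) study the loss of initialization memory through experiments and through the drift of imbalance in factorized models. Blanc et al. (2020) analyze the drift that label noise causes near interpolating solutions. Theorem 4.2 concerns the full parameter distribution, with no restriction to a neighborhood of a minimum.

**Circuit reduction.** Fusing Pauli rotations is a standard compilation step. Van de Wetering et al. (2024) and Vandaele et al. (2024) prove optimality results for it within specified classes of rewrites. We use it only to define the leaves.

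**Sources of the techniques.** Fourier analysis of triangular maps of tori is classical (Furstenberg, 1961). The use of a short seed against a small memory is in the spirit of Nisan and Zuckerman (1996). The entropy estimate in Lemma B.2 follows the information-theoretic bias bound of Russo and Zou (2016). Theorem 4.4(i) has the form of a weak Poincaré inequality (Röckner and Wang, 2001).

## B Theoretical Proofs

### B.1 Notation and standard facts

We extend $\lambda$ complex-linearly to all matrices. Condition (A1) implies
$$\mathbb E\lambda(K)=0,\qquad \mathbb E\lambda(K)^2\le s^2\|K\|^2,\qquad \mathbb E\lambda(K)^4\le Cs^4\|K\|^4$$
for Hermitian $K$. For martingale differences in a Hilbert space, Burkholder's inequality gives $(\mathbb E\|\sum y_t\|^4)^{1/2}\le C\sum(\mathbb E\|y_t\|^4)^{1/2}$. The Bessel function $J_0(r)=\int e^{ir\cos\varphi}d\varphi$ satisfies $J_0(r)^2\le\min(1,1/r)$ and $|J_0(r)|\le1-c\min(1,r^2)$ for $r\ge0$. An integer random variable with second moment at most $R^2$ has entropy at most $\log(C(1+R))$.

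We also need three elementary estimates.

**(F1)** If $r\ge1$, $u\in\mathbb R$ and $0<\delta<1$, the proportion of angles $\alpha$ with $|e^{i(u+r\cos\alpha)}-1|\le\delta$ is at most $C\sqrt\delta$.

Indeed, $\cos\alpha$ must lie in intervals of length at most $\pi\delta/r$, repeated with period $2\pi/r$. Its density increases toward $\pm1$. On each half of $[-1,1]$, the outermost interval has mass $O(\sqrt\delta)$, and every other interval has at most $\delta$ times the mass of the next gap.

**(F2)** A nonnegative trigonometric polynomial $f$ of degree at most two satisfies $\int f^{-1/8}\le C(\int f)^{-1/8}$.

To see this, write $f=|a|\prod_j|e^{i\theta}-z_j|$ with at most four factors. Then apply Hölder's inequality and $\int(|e^{i\theta}-z|/(1+|z|))^{-1/2}d\theta\le C$.

**(F3)** We have $\|K_a(x)-K_a(x')\|\le\sum_{b<a}w_b|x_b-x'_b|$. Moreover, if nonnegative numbers satisfy $D_a\le\epsilon_a+L\sum_{b<a}w_bD_b$, then
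$$\sum_aw_aD_a\le(1+L)^p\sum_aw_a\epsilon_a .$$

The first claim follows by changing one angle at a time. The second follows by induction from $1+w_aL\le(1+L)^{w_a}$.

### B.2 Proofs for Section 3

#### B.2.1 Two martingale lemmas

**Lemma B.1** (Spreading)**.** *Start an admissible chain from the uniform measure. If $v$ is supported on an antichain, $|v|_\infty\ge1$ and $T\ge1$, then*
$$\frac1N\sum_{t<N}\mathbb E\min\big(1,|v\cdot(x_t-x_0)|^{-1}\big)\le Cp\kappa T^{-1/27}.$$

*Proof.* We may assume $|v|_\infty=1$. Let $S_t=v\cdot(x_t-x_0)$ and $\nu_t=\nu(K_v(x_t))$. By (1), the martingale $S_t$ has increments with conditional variance $s^2\nu_t^2\le ps^2$ and conditional fourth moment at most $Cp^2s^4$.

Put $R=T^{1/6}$ and $f(y)=\sqrt{R^2+y^2}$. This function is convex, with $f''\ge c/R$ on $[-2R,2R]$. Keeping only increments of size at most $R$ gives
$$\mathbb E[f(S_{t+1})-f(S_t)\mid x_0,\dots,x_t]\ge\frac cR\,\mathbf 1_{|S_t|\le R}\Big(s^2\nu_t^2-\frac{Cp^2s^4}{R^2}\Big).$$
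Since $\mathbb Ef(S_N)-f(0)\le\mathbb E|S_N|\le\sqrt{pT}$, summation yields
$$\frac1N\sum_{t<N}\mathbb E[\nu_t^2\mathbf 1_{|S_t|\le R}]\le Cp^2T^{-1/3}.$$
Write $1=(\nu_t^2)^{1/9}(\nu_t^{-1/4})^{8/9}$. Hölder's inequality, stationarity and (A2) give
$$\frac1N\sum_{t<N}\Pr(|S_t|\le R)\le(Cp^2T^{-1/3})^{1/9}\kappa^{8/9}.$$
The event $|S_t|>R$ contributes at most $1/R$. □

**Lemma B.2** (Short summaries)**.** *Let $z_t$ be real and $\mathcal F_{t+1}$-measurable, with $\mathbb E[e^{uz_t}\mid\mathcal F_t]\le e^{u^2s^2/2}$ for $|u|\le1/s$, where $s\le1$. Let $g_t$ be $\mathcal F_t$-measurable unit vectors in a Hilbert space. Put*
$$W=\sum_{t<N}z_tg_t,\qquad \omega^2=\frac1{N^2}\sum_{t,t'<N}\mathbb E|\langle g_t,g_{t'}\rangle|^2 .$$
*Let $\mathcal S$ be a discrete random variable whose conditional entropy given $\mathcal F_0$ is at most $H$, where $H\ge1$. Then, for $r\ge1/T$,*
$$\mathbb E\big\|\mathbb E[W\mid\mathcal F_0,\mathcal S]\big\|^2\le CT\big(H\sqrt r+\omega/r\big)^{2/3}.$$

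*Proof.* Keep the term with index $t$ if $\sum_{\tau,\tau'\le t}|\langle g_\tau,g_{\tau'}\rangle|^2\le r^2N^2$. This rule is $\mathcal F_t$-measurable. Let $\widetilde W$ be the sum of the kept terms. Some term is dropped with probability at most $\omega^2/r^2$, so $\mathbb E\|W-\widetilde W\|^2\le T\omega^2/r^2$.

The Gram matrix of the kept vectors has Frobenius norm at most $rN$. Hence $\sum_{\rm kept}|\langle f,g_t\rangle|^2\le rN$ for every unit vector $f$. With $u=(rT)^{-1/2}\le1/s$, the exponential supermartingale gives
$$\mathbb E\big[e^{u\,\mathrm{Re}\langle f,\widetilde W\rangle}\mid\mathcal F_0\big]\le e^{1/2}.$$
Condition further on a value of $\mathcal S$ that has conditional probability $\pi_0$. By Jensen's inequality and the arbitrariness of $f$, the conditional mean of $\widetilde W$ has norm at most $\sqrt{rT}(\log(1/\pi_0)+1/2)$.

Therefore $Y=\|\mathbb E[W\mid\mathcal F_0,\mathcal S]\|$ satisfies $\mathbb EY\le\sqrt T(2H\sqrt r+\omega/r)$. Burkholder's inequality gives $\mathbb EY^4\le CT^2$. Now use $\mathbb EY^2\le(\mathbb EY)^{2/3}(\mathbb EY^4)^{1/3}$. □

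#### B.2.2 Proof of Proposition 3.2

*Step 1: three levels of gates.* Let $J$ be the set of maximal elements of $I$. A covering pair for $\prec$ always anticommutes. Thus every $P_j$ with $j\in J$ anticommutes with some $P_a$ with $a\in A$.

If $I\ne J$, let $o$ be a maximal element of $I\setminus J$. It is covered by some $j\in J$, so $P_o$ and $P_j$ anticommute. Put $\varphi=w_ox_{0,o}$.

If $I=J$, choose any $j\in J$ and take $P_o$ from (A3). Adjoin a motionless gate $o$ next to the readout, with generator $P_o$ and an independent uniform angle $\varphi$. By (A3), this does not change the law of the chain, even conditionally on $\varphi$. In this case we count $\varphi$ as part of $x_0$ until the end of the proof, and give $o$ zero displacement.

List the gates in the order $I_0,o,J$, where $I_0=I\setminus(J\cup\{o\})$. Let $V_0$ be the product of the gates in $I_0$. Put $\Delta_t=x_t-x_0$ and $\alpha_l=w_lx_{0,l}$ for $l\in J$. The angles $\varphi$ and $\alpha_l$ are independent and uniform. For a matrix $E$, define
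$$E^\varphi=\mathrm{Ad}(e^{-i\varphi P_o/2})E,\qquad \Lambda_t(E)=\lambda_t\Big(\mathrm{Ad}\big(V_0(x_t)\,e^{-iw_o\Delta_{t,o}P_o/2}\big)E\Big).$$
The conjugating unitary in $\Lambda_t$ depends only on $x_{0,I_0}$ and $\lambda_0,\dots,\lambda_{t-1}$. In particular, $\Lambda_t$ does not depend on $\varphi$ or $\alpha$. Since the gates of $J$ commute,
$$\Delta_{t,l}=\sum_{\tau<t}\Lambda_\tau(P_l^\varphi),\qquad l\in J.\tag{5}$$
Here $P_l^\varphi=P_l$ if $P_l$ commutes with $P_o$. Otherwise $P_l^\varphi=\cos\varphi\,P_l+\sin\varphi\,P_l^{\pi/2}$.

Decompose $B=\sum_{a\in A}k_aP_a$ into orthogonal joint eigenvectors $B_\mu$, indexed by $\mu\in\{-1,0,1\}^J$, so that
$$\mathrm{Ad}\Big(\prod_{l\in J}e^{-i\vartheta_lP_l/2}\Big)B_\mu=e^{i\mu\cdot\vartheta}B_\mu,\qquad B_{-\mu}=B_\mu^\dagger .$$
The displacement $\Theta=k\cdot\Delta_N$ then equals $\sum_\mu e^{i\mu\cdot\alpha}\Xi_\mu(\varphi)$, where
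$$\Xi_\mu(\varphi)=\sum_{t<N}\exp\Big(i\sum_{l\in J}\mu_lw_l\Delta_{t,l}\Big)\Lambda_t(B_\mu^\varphi).$$
Define $\Xi=2\sum_{\mu_j=1}e^{i\mu\cdot\alpha}\Xi_\mu(\varphi)$. Let $k'$ keep those entries $k_a$ for which $P_a$ anticommutes with $P_j$, and put $b=|k'|_\infty\ge1$. Then
$$\mathrm{Re}\,\Xi=k'\cdot\Delta_N,\qquad \sum_{\mu_j=1}\|B_\mu\|^2\le pb^2.\tag{6}$$
Neither $\Theta-\mathrm{Re}\,\Xi$ nor $e^{-i\alpha_j}\Xi$ depends on $\alpha_j$.

*Step 2: the summary and the replica.* Let $\mathcal S$ list the following numbers, each rounded down to a multiple of $\varsigma/(2p)$:
$$\Delta_{N,a}\quad(a\in I\setminus J),\qquad \sum_{t<N}\Lambda_t(P_l)\quad\text{and}\quad\sum_{t<N}\Lambda_t(P_l^{\pi/2})\quad(l\in J).$$
There are at most $2p$ numbers, and each has second moment at most $T$ before rounding. So $\mathcal S$ has entropy at most $H=Cp\log(pT/\varsigma)$. It is a function of $x_{0,I_0}$ and the noise alone.

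Given $x_0$ and $\mathcal S$, draw a second noise sequence independently from its conditional law. Use primes for the resulting quantities. Given $x_0$, each copy has the law of the chain. The pair of noise sequences is independent of $(\varphi,\alpha)$. The two summaries agree, so (5) proves (i). Write $\overline{\mathbb E}$ for conditional expectation given $(x_0,\mathcal S)$.

*Step 3: the summary does not predict $\Xi$.* Fix $\mu$ with $\mu_j=1$. By (5),
$$\sum_{l\in J}\mu_lw_l\Delta_{t,l}=u_t+\mathrm{Re}(e^{-i\varphi}\zeta_t),$$
where $u_t\in\mathbb R$ and $\zeta_t\in\mathbb C$ depend only on $x_{0,I_0}$ and $\lambda_0,\dots,\lambda_{t-1}$. The second term equals $v\cdot\Delta_t$. Here $v_l=\mu_lw_l$ if $l\in J$ and $P_l$ anticommutes with $P_o$, and all other entries vanish. In particular, $|v_j|\ge1$.

Consider the unit vectors $g_t(\varphi)=\exp(iu_t+i\,\mathrm{Re}(e^{-i\varphi}\zeta_t))$ in $L^2(d\varphi)$. They satisfy
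$$|\langle g_t,g_{t'}\rangle|^2=J_0(|\zeta_t-\zeta_{t'}|)^2\le\min\big(1,|v\cdot(x_t-x_{t'})|^{-1}\big).$$
Stationarity and Lemma B.1 give $\omega^2\le Cp\kappa T^{-1/27}$.

Expand $B_\mu^\varphi$ in its three Fourier modes, and split each coefficient into Hermitian real and imaginary parts. This writes $\Xi_\mu$ as a sum of six terms. Up to a unimodular function of $\varphi$, each term is $\sum_t\Lambda_t(E)g_t$ with $E$ Hermitian and $\|E\|\le\|B_\mu\|$.

Apply Lemma B.2 to each term, with $z_t=\Lambda_t(E)/\|E\|$ and $r=T^{-1/100}$. The filtration is generated by $x_{0,I_0}$ and the past noise. Parseval's identity in $\alpha$ and (6) now give
$$\mathbb E|\overline{\mathbb E}\,\Xi|^2\le Cpb^2T\big((H+p\kappa)T^{-1/200}\big)^{2/3}.\tag{7}$$

*Step 4: the replicas have different values of $\Xi$.* By (6),
$$\frac{\mathbb E[(\mathrm{Re}\,\Xi)^2\mid x_0]}{Tb^2}=\frac1N\sum_{t<N}\mathbb E\big[\nu(K_{k'/b}(x_t))^2\mid x_0\big].$$
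By Jensen's inequality, stationarity and (A2), the $(-1/8)$-th power of this quantity has mean at most $\kappa$. Thus the quantity is at least $\chi_0=(\beta/\kappa)^8$ outside a set of measure $\beta$.

For a large enough exponent in the hypothesis on $T$, (7) and Markov's inequality give $\mathbb E[|\overline{\mathbb E}\,\Xi|^2\mid x_0]\le\chi_0Tb^2/2$ outside another set of measure $\beta$. Outside both sets, conditional independence gives
$$\mathbb E\big[(\mathrm{Re}(\Xi-\Xi'))^2\mid x_0\big]\ge\chi_0Tb^2 .$$
By Burkholder's inequality, the corresponding fourth moment is at most $C(pb^2T)^2$. Since $\chi_0T\ge2$, the Paley–Zygmund inequality yields
$$\pi_0:=\Pr\big(|\Xi-\Xi'|\ge1\mid x_0\big)\ge c\chi_0^2/p^2 .\tag{8}$$

*Step 5: their phases differ.* The event $|\Xi-\Xi'|\ge1$ does not depend on $\alpha_j$. As a function of $\alpha_j$, the difference $\Theta-\Theta'$ has the form $u+|\Xi-\Xi'|\cos(\alpha_j-\alpha_*)$. Put
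$$\pi_1=\Pr\big(|\Xi-\Xi'|\ge1,\ |e^{i\Theta}-e^{i\Theta'}|\le\delta\ \big|\ x_0\big).$$
By (F1), the average of $\pi_1$ over $x_{0,j}$ is at most $C\sqrt\delta\,\pi_0$. For $\delta=c\beta^2$, we therefore have $\pi_1\le\pi_0/2$ outside a set of measure $\beta$. Together with (8), this gives
$$\mathbb E\big[|e^{i\Theta}-e^{i\Theta'}|^2\mid x_0\big]\ge c\beta^4\chi_0^2/p^2$$
outside a set of measure $3\beta$. If the gate $o$ was adjoined, average over $\varphi$. This halves the lower bound and at most doubles the exceptional measure, which proves (ii). □

#### B.2.3 Proof of Theorem 3.3

Put $\mathcal Q=\mathcal P^N\mathcal N_\sigma$. For $k\in\mathbb Z^m$ whose support is an antichain $A$, call
$$\mathcal H_k=\{e^{ik\cdot x}\psi_0(x_I):\ \psi_0\in L^2(\mathbb T^I)\},\qquad I=I(A),$$
a *sector*. Each nonzero frequency belongs to exactly one sector, obtained by keeping its entries at the maximal elements of its support. The sectors thus decompose the mean-zero functions orthogonally. They are invariant under $\mathcal Q$, because the increments on $A\cup I$ depend only on $x_I$.

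Let $\gamma_r$ be the infimum of $1-\|\mathcal Qf\|_2^2$ over unit vectors in sectors with $|I|\le r$. We prove
$$\gamma_0\ge\gamma_*,\qquad \gamma_r\ge\min\Big(\big(1-\tfrac1{2p}\big)\gamma_{r-1},\ \gamma_*\Big),\qquad \gamma_*=(p\kappa)^{-C}.\tag{9}$$
Since $r\le p$, this gives $\gamma_r\ge\gamma_*/2$ and proves the theorem.

*The case $I=\varnothing$.* Here $\|\mathcal Qf\|_2\le|\mathbb Ee^{i\lambda(B)}|^N$, with $B=\sum_ak_aP_a$. Choose $j\in A$ and take $P_o$ from (A3). Let $B'$ be the part of $B$ that anticommutes with $P_o$, so that $\|B'\|\ge1$. Averaging over the rotations in (A3) gives
$$|\mathbb Ee^{i\lambda(B)}|\le1-c\,\mathbb E\min(1,\lambda(B')^2)\le1-cs^2\,\mathbb E\min(1,z^2),\qquad z=\frac{\lambda(B')}{s\|B'\|}.$$
By (A2) and (1), $\mathbb Ez^2\ge\kappa^{-8}/p$. Cauchy–Schwarz gives
$$(\mathbb Ez^2)^2\le\mathbb E\min(1,z^2)\cdot\mathbb E(z^2+z^4)\le C\,\mathbb E\min(1,z^2).$$
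Since $T\ge1$, we obtain $\gamma_0\ge c\kappa^{-16}p^{-2}$.

*The induction step.* Let $|I|=r\ge1$ and $f=e^{ik\cdot x}\psi_0$, with $\|\psi_0\|_2=1$. Write $\mathcal N_\sigma f=e^{ik\cdot x}\psi$ and $\mathcal Qf=e^{ik\cdot x}\chi$. With $\Theta=k\cdot(x_N-x_0)$,
$$\chi(x_0)=\mathbb E[e^{i\Theta}\psi(x_N)\mid x_0],\qquad |\chi|\le\mathcal Q|\psi_0| .$$
Put $\delta=1-\|\chi\|_2^2$ and $b=\int|\psi_0|$. The function $|\psi_0|-b$ depends only on $x_I$, so it lies in the sum of sectors whose lower sets have fewer than $r$ elements. Hence
$$1-\delta\le\|\mathcal Q|\psi_0|\|_2^2\le1-\gamma_{r-1}(1-b^2).$$
If $b^2\le1/(2p)$, this proves the required bound on $\delta$.

Suppose instead that $b^2>1/(2p)$. We may assume $\delta\le1/(32p)$. Since $0\le|\chi|\le\mathcal Q|\psi_0|$, we have $\|\mathcal Q|\psi_0|-|\chi|\|_2^2\le\delta$. Consequently $\int|\chi|\ge b-\sqrt\delta\ge3b/4$.

Apply Proposition 3.2 with $6\beta=1/(32p)$. Let $q\ge(p\kappa)^{-C}$ be its lower bound in (ii), which does not depend on $\varsigma$, and choose $\varsigma=\sigma\sqrt{q/(64p)}$. The hypothesis on $T$ holds if $C_1$ is large enough. On the set $\Omega$ where (ii) holds, $\int_\Omega|\chi|\ge3b/4-\sqrt{6\beta}\ge b/2$. Therefore
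$$\mathbb E\big|\chi(x_0)(e^{-i\Theta}-e^{-i\Theta'})\big|^2\ge qb^2/4\ge q/(8p).\tag{10}$$

We now bound the same quantity from above. By stationarity,
$$\mathbb E|e^{i\Theta}\psi(x_N)-\chi(x_0)|^2=\|\psi\|_2^2-\|\chi\|_2^2\le\delta,$$
and the same holds for the replica. For $|x_I-x'_I|_2\le\varsigma$, Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$|\psi(x)-\psi(x')|^2\le(e^{\varsigma^2/\sigma^2}-1)\,\big(\mathcal N_\sigma|\psi_0|^2\big)(x).$$
Thus $\mathbb E|\psi(x_N)-\psi(x_N')|^2\le q/(32p)$. The triangle inequality and (10) imply
$$\sqrt{q/(8p)}\le2\sqrt\delta+\sqrt{q/(32p)} .$$
Hence $\delta\ge q/(128p)$, which proves (9). □

#### B.2.4 Proof of Theorem 3.4

Run two chains from $x$ and $x'$ with the same noise for $t$ steps. Let $D_a$ be the largest $L^2$ norm of the difference of their $a$-th coordinates up to time $t$. This difference is a martingale, so
$$D_a\le|x_a-x'_a|+s\sqrt t\sum_{b<a}w_bD_b .$$
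By (F3), $\mathcal P^t$ multiplies Lipschitz constants by at most $(1+s\sqrt t)^p$.

Let $h$ be $1$-Lipschitz with mean zero, so that $|h|\le\pi p$. For $u\ge2$, put $\sigma=e^{-u}$ and $j=\lceil u/\gamma\rceil$. Let $N$ be the least integer allowed by Theorem 3.3. Put $g=\mathcal P^{jN}h$ and
$$L=(1+s\sqrt{jN})^p\le(p\kappa u)^{Cp}.$$
Applying $\mathcal N_\sigma$ changes an $L$-Lipschitz function by at most $p\sigma L$. Telescoping therefore gives $\sup|g-(\mathcal P^N\mathcal N_\sigma)^jh|\le jp\sigma L$. By Theorem 3.3,
$$\|g\|_2\le\pi pe^{-u}+jp\sigma L\le e^{-u}(p\kappa u)^{Cp}.$$

Suppose that $|g|>\varepsilon$ somewhere. Since $g$ is $L$-Lipschitz, $|g|>\varepsilon/2$ on a cube of half-side $\varepsilon/(2pL)$. Hence
$$\|g\|_2\ge\frac\varepsilon2\Big(\frac\varepsilon{2\pi pL}\Big)^{p/2}.$$
The two bounds force $e^u\le(p\kappa u/\varepsilon)^{Cp^2}$. This is false for $u=C'p^2\log(p\kappa/\varepsilon)$ with $C'$ a large absolute constant. For that choice, $\sup|g|\le\varepsilon$ and $jN\le s^{-2}(p\kappa\log(1/\varepsilon))^C$. Further steps cannot increase the supremum norm. □

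### B.3 Proofs for Section 4

#### B.3.1 Proof of Proposition 4.1

Fix $v$ as in (4), supported on an antichain $A$, and choose $a_0$ with $|v_{a_0}|=1$. We identify Pauli strings modulo phases with $\mathbb F_2^{2n}$ and use Hermitian representatives.

Consider pairs $(S,D)$, where $S$ is an affine subspace of strings and $D$ is a real combination of commuting strings, each of which commutes with all of $S$. For a Hermitian matrix $\Psi$, define
$$\mathcal W(S,D;\Psi)=\frac1{|S|}\sum_{Q\in S}\|[QD,\Psi]\|^2 .$$

*One gate.* Let $R=e^{-i\vartheta P/2}$ with $\vartheta$ uniform. Let $D'$ be the part of $D$ that commutes with $P$. Put $S'=S$ if $P$ commutes with all of $S$, and $S'=S\cup PS$ otherwise. Then $(S',D')$ is again such a pair. We claim that
$$\mathbb E_\vartheta\,\mathcal W(S,D;R^\dagger\Psi R)^{-1/8}\le C\,\mathcal W(S',D';\Psi)^{-1/8},\tag{11}$$
and that $C$ can be replaced by $1$ when $(S',D')=(S,D)$.

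We have $\|[QD,R^\dagger\Psi R]\|=\|[\mathrm{Ad}(R)(QD),\Psi]\|$. If the pair is unchanged, $\mathrm{Ad}(R)$ either fixes $QD$ or rotates it in the plane spanned by $QD$ and $iPQD$. In the second case both $Q$ and $PQ$ lie in $S$. So $\mathcal W$ does not depend on $\vartheta$.

In general, put $N(Q)=\|[QD',\Psi]\|$. By orthogonality of $1,\cos\vartheta,\sin\vartheta$, the mean of the $Q$-th summand is at least $N(Q)^2$ if $Q$ commutes with $P$. Otherwise it is at least $\frac12(N(Q)^2+N(PQ)^2)$. Thus
$$\mathbb E_\vartheta\mathcal W\ge\frac1{2|S|}\sum_{Q\in S''}N(Q)^2,\qquad S''=S\cup\{PQ:Q\in S\text{ anticommutes with }P\}.$$

To pass from $S''$ to $S'$, write $\Psi_Q=Q\Psi Q$, so that $N(Q)=\|D'\Psi-\Psi_QD'\|$. Conjugation by a product of elements of $S'$ fixes $D'$. For $Q_1,Q_2,Q_3\in S'$, it follows that
$$\|(\Psi_{Q_1Q_2Q_3}-\Psi_{Q_3})D'\|=\|(\Psi_{Q_1}-\Psi_{Q_2})D'\|\le N(Q_1)+N(Q_2).$$
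Hence $N(Q_1Q_2Q_3)\le N(Q_1)+N(Q_2)+N(Q_3)$.

Suppose $S'\ne S''$. Then $PS$ is disjoint from $S$, and exactly half of $S$ anticommutes with $P$. Match each $Q\in S$ that commutes with $P$ to a distinct $Q_1\in S$ that does not. The missing element $PQ$ is the product of $PQ_1$, $Q_1$ and $Q$, which all lie in $S''$. Therefore $\sum_{S'}N^2\le4\sum_{S''}N^2$.

In every case $\mathbb E_\vartheta\mathcal W\ge\mathcal W(S',D';\Psi)/8$. Since $\mathcal W$ is a nonnegative trigonometric polynomial of degree at most two in $\vartheta$, (F2) proves (11).

*All gates.* Let $V_I$ be the product of the gates in $I(A)$. Start with
$$S=\{P_{a_0}\},\qquad D=\sum_av_aP_{a_0}P_a,\qquad \Psi=V_I^\dagger MV_I .$$
Then $\mathcal W=4\|\xi(K_v)\|^2$. Apply (11) to the gates of $I(A)$ one at a time, moving toward the readout. The set $S$ doubles whenever it changes, so it changes at most $2n$ times. The commutative group generated by the strings in $D$ shrinks whenever $D$ changes, so $D$ changes at most $n$ times. The total loss is at most $C^{3n}$.

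At the end $\Psi=M$, and the identity coefficient of $D$ is still $\pm1$. By induction, the final set $S$ contains every string that occurs in $K_{a_0}(x)$. Gate $a_0$ is not frozen, so some element of $S$ anticommutes with $M$. Since $S$ is affine, at least half of its elements do. For each such $Q$, orthogonality of Pauli strings gives $\|[QD,M]\|^2\ge4$. The final value of $\mathcal W$ is thus at least $2$, and $\int\|\xi(K_v)\|^{-1/4}\le C^n$. □

#### B.3.2 Proof of Theorem 4.2 and Corollary 4.3

Write $\rho_t=|z_t\rangle\langle z_t|$. Conditionally on the past, $V(x_t)z_t$ is Haar distributed. These rotated vectors are therefore independent and identically distributed. In leaf coordinates, (2) is exactly the chain (3) with
$$\lambda(K)=\eta\,\big(y-\langle z|M|z\rangle\big)\,\langle z|\xi(K)|z\rangle,$$
where $z$ is Haar distributed and $y$ is an independent uniform sign. We check admissibility with $s=4\eta/\sqrt d\le1$.

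*(A1).* Write $\xi=\xi(K)$. This matrix is traceless and anticommutes with $M$. The substitution $z\mapsto Mz$ reverses the sign of $\lambda$. Hence
$$\mathbb Ee^{\lambda(K)}=\mathbb E\cosh\lambda(K)\le\mathbb E\cosh(2\eta\langle z|\xi|z\rangle).$$
Let $z=g/|g|$ with $g$ a standard complex Gaussian vector, and let $\xi_j$ be the eigenvalues of $\xi$. The norm $|g|$ is independent of $z$, and $\mathbb E|g|^2=d$. Jensen's inequality gives
$$\mathbb Ee^{u\langle z|\xi|z\rangle}\le\mathbb Ee^{ug^\dagger\xi g/d}=\prod_j(1-u\xi_j/d)^{-1}\le e^{u^2\|\xi\|^2/d}$$
whenever $|u|\,\|\xi\|\le\sqrt d/2$. Taking $u=\pm2\eta$ proves (A1).

*(A2).* Averaging over $y$ gives
$$\mathbb E\lambda(K)^2\ge\eta^2\,\mathbb E\langle z|\xi|z\rangle^2=\frac{\eta^2\|\xi\|^2}{d+1}.$$
Thus $\nu(K)^2\ge\|\xi(K)\|^2/24$. Since $24^{1/8}<2$, (A2) holds with the constant (4).

*(A3).* A minimal gate $j$ has $K_j=P_j$ and is not frozen, so $P_j$ anticommutes with $M$. Take $P_o=M$. The substitution $z\mapsto e^{i\varphi M/2}z$ gives the required invariance.

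Theorem 3.4 and Proposition 4.1 now prove Theorem 4.2.

For the lower bound quoted after the theorem, choose a coordinate that is not frozen. Its displacement has second moment at most $s^2t$. Under the uniform measure on the leaf, its mean distance from the initial value is $\pi/2$. The Wasserstein distance is therefore at least $\pi/2-s\sqrt t$.

Finally, the hypothesis of Corollary 4.3 gives $|\mathbb Eh(\theta_{t_*})-h(\theta_0)|\le t_*\delta$ by telescoping. Combining this with Theorem 4.2 proves the corollary. □

#### B.3.3 Proof of Theorem 4.4

Let $\mathfrak g$ be the real span of the Pauli strings in the Lie algebra generated by the $P_a$. Every $K_a(x)$ lies in $\mathfrak g$. With $\xi_i(K)=\frac i2[K,M_i]$, completeness gives
$$\sum_i\|\xi_i(K)\|^2\ge\|K\|^2\qquad\text{for }K\in\mathfrak g.\tag{12}$$

*(i) Stability.* Fix a leaf. Consider the chain (3) with $\lambda(K)=s\langle g,K\rangle$, where $g$ is a standard Gaussian Hermitian matrix. It is $(s,2)$-admissible: (A1) and (A3) follow from the Gaussian law and its rotation invariance, and (A2) follows from (1).

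Fix $\sigma\in(0,1/3)$ and $T=(2p\log(1/\sigma))^{C_1}$. Let $N\to\infty$ with $s^2N=T$. The chain is the Euler scheme of a diffusion with smooth coefficients. It converges weakly to that diffusion, whose generator is
$$\tfrac12\sum_{a,b}G_{ab}\,\partial_a\partial_b,\qquad G_{ab}=\langle K_a,K_b\rangle .$$
We have $G_{aa}=1$, and for $a<b$,
$$G_{ab}=\langle P_a,\mathrm{Ad}(R_{a+1}\cdots R_{b-1})P_b\rangle .$$
So $G_{ab}$ depends on neither $x_a$ nor $x_b$. The generator therefore equals $\frac12\mathrm{div}(G\nabla)$, and its semigroup $\mathcal T_t$ is self-adjoint.

Put $\mathcal E_0(h)=\int\|K_{\nabla_xh}\|^2dx$. The spectral theorem gives $\|h-\mathcal T_Th\|_2^2\le T\mathcal E_0(h)$. Fourier expansion gives $\|h-\mathcal N_\sigma h\|_2\le\sigma\|\nabla_xh\|_2$. Theorem 3.3 passes to the limit, so for $h$ of mean zero,
$$\|h\|_2\le\|h-\mathcal T_Th\|_2+\|\mathcal T_T(h-\mathcal N_\sigma h)\|_2+(1-\gamma)\|h\|_2 .$$
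Hence every $C^1$ function on the leaf satisfies
$$\Big\|h-\int h\Big\|_2\le\gamma^{-1}\Big(\sqrt{T\mathcal E_0(h)}+\sigma\|\nabla_xh\|_2\Big),\qquad \gamma=(2p)^{-C_1}.\tag{13}$$

For $h$ on $\mathbb T^p$ we have $\partial_{x_a}h=e_a\cdot\nabla h$. Thus $|\nabla_xh|_2\le\sqrt p\,|\nabla h|_2$ and
$$\|\mathrm d\Phi^{(i)}(\nabla h)\|=\|\xi_i(K_{\nabla_xh})\| .$$
By (12), the average of $\mathcal E_0(h)$ over the leaves is at most $\mathcal E(h)$. Take the $L^2$ norm of (13) over the leaves and choose $\sigma=\varepsilon\gamma/\sqrt p$. This proves (i).

*(ii) Steering.* Give the leaf the Riemannian metric $(G+\sigma^2\mathrm{Id})^{-1}$, and keep the uniform measure. By (13), this space satisfies a Poincaré inequality with constant $C_P=2T/\gamma^2$. We use the standard consequence that every function $f$ that is $1$-Lipschitz for this metric satisfies
$$\Pr\big(|f-\mathbb Ef|\ge r\big)\le Ce^{-cr/\sqrt{C_P}}$$
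(Gromov and Milman, 1983; Bakry et al., 2014, Section 4.4).

A Riemannian ball of radius $1$ contains a Euclidean ball of radius $\sigma$, so its measure is at least $(\sigma/(\pi\sqrt p))^p$. Consequently, at every point,
$$|f-\mathbb Ef|\le C\sqrt{C_P}\;p\log(p/\sigma).$$
Taking $f$ to be the distance from a point bounds the diameter by $L=(p\log(1/\sigma))^C$.

A unit-speed shortest path from $\theta$ to $\theta'$ has duration at most $L$ and solves
$$\dot x_a=\langle u(t),K_a(x)\rangle+\sigma u_a'(t),\qquad u(t)\in\mathfrak g,\qquad \|u\|^2+|u'|_2^2=1 .$$
Delete the term $\sigma u'$ and keep $u(t)$. By (F3), the endpoint moves by at most $p\sigma L(1+L)^p$. This is at most $\varepsilon$ when $\log(1/\sigma)=C'p\log(p/\varepsilon)$ with $C'$ large. For this choice $L\le\Gamma$.

It remains to express the new path as a training flow. By (12), there are Hermitian matrices $u_i(t)$ with $\sum_i\|u_i\|^2\le1$ and
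$$\langle u,K\rangle=\sum_i\langle u_i,\xi_i(K)\rangle\qquad\text{for all }K\in\mathfrak g .$$
Along the path, set $S_i(t)=V^\dagger u_i(t)V/d$. Then $\|S_i\|_{\rm tr}\le\|u_i\|$. In leaf coordinates, the flow stated in (ii) is exactly $\dot x_a=\langle u(t),K_a(x)\rangle$. □
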